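# What Silence Reveals: The Privacy Cost of Event-Triggered Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered gossip, a node broadcasts only when its model has moved far from its previous broadcast. It still uses its private data in every round, and an observer sees when it stays silent. We determine how much this reveals for the algorithm of Zhai et al. under Gaussian gradient noise. With at most $M$ broadcasts in $T$ rounds, the worst-case Rényi privacy loss is asymptotically that of

$$2\,\frac{1+\rho}{1-\rho}\,M\log\frac TM$$

rounds of full communication. Here $\rho<1$ is the node's self-weight plus the stepsize times the smoothness constant. The upper bound is dimension-free and needs no convexity, and an explicit attack attains its constant. The common variant that preserves the network average needs noise of order $\sqrt T$ even for one broadcast. On non-bipartite networks we also bound the number of broadcasts, which yields a private learning guarantee with polylogarithmic dependence on $T$.

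## I. Introduction

We begin by explaining why counting messages does not settle the privacy of a triggered protocol. We then review the available accounting tools and state what this paper adds.

### A. Motivation and Challenges

Zhai et al. [1] propose a gossip algorithm in which each node mixes its own *current* model with *cached* models of its neighbors, and broadcasts only when a threshold is crossed. They report large savings in transmissions. They also name privacy as a reason to decentralize, but do not analyze it.

One might hope that a node pays in privacy only when it speaks. There are two obstacles. The decision to stay silent depends on the data, so every round has an observable outcome. Moreover, the model is not reset in silent rounds, so each decision depends on a hidden state that has absorbed all gradients since the last broadcast. Ordinary composition therefore charges all $T$ rounds. We ask: *How much does a node reveal when it computes for $T$ rounds and speaks only $M$ times?*

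### B. Related Work

Three lines of research bear on this question.

*Private Event-Triggered Protocols.* Triggers have been combined with differential privacy in consensus [2] and optimization [3], and a recent private gradient-tracking method communicates on a fixed schedule [4]. To our knowledge, this literature does not characterize the privacy loss by the number of data-dependent broadcasts.

*Sparse Vector Techniques.* These methods charge mainly for queries that exceed a threshold [5], and they have Gaussian versions [6], [7]. The closest result is the target-charging theorem of Cohen and Lyu [8], which permits conditional release without a noisy threshold. It requires each call to be private given the published history, so it directly covers only the memoryless case $\rho=0$ of our problem. There, for $M\ge\log(1/\delta)$, it gives $(\varepsilon,\delta)$-privacy with noise variance of order $M\log(T/\delta)\log(1/\delta)/\varepsilon^2$ at unit sensitivity. The idea of charging silent rounds to releases comes from this line of work.

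*Amplification by Iteration.* Hiding the intermediate states of a contractive noisy iteration improves privacy [9]–[12]. In these works the release time is fixed or independent of the data. We borrow their device of gradually closing the gap between two trajectories.

Event-triggered gossip combines an evolving hidden state with release times determined by that state. None of these results covers the combination.

### C. Contributions

- *Finite-horizon guarantee:* The privacy loss is $\mathcal O(M\log(eT/M))$ for all thresholds and all behaviors of the other nodes. Even in the memoryless case, this replaces the factor $\log(T/\delta)$ above by $\log(eT/M)$. The guarantee extends to minibatch sampling.
- *Exact leading constant:* We prove matching upper and lower bounds for every $\rho<1$. In the worst case, a trigger costs asymptotically $2\log(T/M)$ times as much privacy as a clock that sends the same number of messages.
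- *Role of the mixing rule:* The guarantee depends on the particular update of [1]. It fails for the average-preserving update of SPARQ-SGD [13].
- *Broadcast count and accuracy:* On non-bipartite networks, a suitable constant threshold gives a broadcast budget that does not grow with $T$, and a gradient bound in every silent round.

Section II sets up the problem and Section III builds the accounting method. Section IV states the privacy results, Section V treats accuracy, and Section VI concludes. The remaining proofs are in the appendices.

*Notation:* Logarithms are natural, and $c,C$ are positive universal constants. The law $\mathcal N(v,1)$ is written $\mathcal N_v$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $Y=\mathcal O_\psi(b)$ if $\mathbb E e^{|Y|/(Cb)}\le2$. This bounds a norm of $Y$, so such estimates can be added.

## II. System Model

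This section specifies the protocol and what the adversary sees.

### A. Gossip with Noisy Gradients

There are $n$ nodes with mixing matrix $\mathbf W$. Node $i$ holds a model $\mathbf x_{i,t}\in\mathbb R^d$ and a snapshot $\hat{\mathbf x}_{i,t}$, which its neighbors cache. Both start at a public point $\mathbf x_0$. In round $t=1,\dots,T$,

$$\mathbf x_{i,t}=W_{ii}\mathbf x_{i,t-1}+\sum_{j\ne i}W_{ij}\hat{\mathbf x}_{j,t-1}-\eta\big(g_{i,t}(\mathbf x_{i,t-1})+\sigma\mathbf z_{i,t}\big).\tag{1}$$

The measurable gradient map $g_{i,t}$ depends on the node's data. The vectors $\mathbf z_{i,t}$ are independent standard Gaussians.

Let $\tau_t\in[0,\infty]$ be public thresholds and $1\le M\le T$ a budget. Node $i$ broadcasts $\mathbf x_{i,t}$ and sets $\hat{\mathbf x}_{i,t}=\mathbf x_{i,t}$ if it has made fewer than $M$ broadcasts and

$$\|\mathbf x_{i,t}-\hat{\mathbf x}_{i,t-1}\|\ge\tau_t .$$

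Otherwise it is silent and keeps its snapshot. This is Algorithm 1 of [1], with Gaussian gradient noise and a cap on broadcasts.

### B. Adversary and Privacy Objective

Fix a node $i$. Its *transcript* records, for each round, the broadcast vector or the fact that there was none. The adversary sees the transcript and controls all other nodes. It may choose the neighbor term in (1) as any function of its own coins and the transcript through round $t-1$. Eavesdropping on every link of an honest network is a special case.

Let $P,Q$ be the laws of the adversary's view under two adjacent datasets at node $i$. The protocol is $(\varepsilon,\delta)$-differentially private if $P(E)\le e^\varepsilon Q(E)+\delta$ for all such pairs and all events $E$. For $\alpha>1$, the Rényi privacy loss [14] is

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int\Big(\frac{dP}{dQ}\Big)^\alpha dQ .$$

We use three standard facts [14]. Post-processing cannot increase $D_\alpha$. Bounds on $D_\alpha$ add under adaptive composition. A bound $D_\alpha\le r$ implies $(r+\log(1/\delta)/(\alpha-1),\delta)$-differential privacy.

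## III. Proposed Accounting Framework

We cut the run into episodes and compare the two datasets within each episode. Throughout, we condition on the adversary's coins, drop the index $i$, measure models in units of $\eta\sigma$, and replace $\mathbf z$ by $-\mathbf z$.

### A. Reduction to One Episode

Fix an integer $H\ge1$. An *episode* starts from a state known to the adversary. It ends at the next broadcast, after $H$ rounds, or at round $T$, whichever comes first. We give the adversary its final state even if no broadcast occurs. No episode starts after the $M$th broadcast.

The lengths and final states of the episodes determine the transcript. Before the last episode, at most $M-1$ episodes end in a broadcast and at most $T/H$ time out. There are thus at most $M+T/H$ episodes.

The adversary learns nothing during an episode except that it continues. Given the earlier episodes, the second dataset therefore produces a chain

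$$\mathbf x'_s=\phi'_s(\mathbf x'_{s-1})+\mathbf z_s,\qquad N=\min\{s\ge1:\mathbf x'_s\notin\mathcal C_s\}\le H,$$

with deterministic maps $\phi'_s$ and convex sets $\mathcal C_s$, the last of which is empty. The first dataset has the same starting point and sets, and maps $\phi_s$. Let $P_{\rm e},Q_{\rm e}$ be the laws of the length and final state under the first and second dataset. Composition gives

$$D_\alpha(P\|Q)\le(M+T/H)\,\sup D_\alpha(P_{\rm e}\|Q_{\rm e}).\tag{2}$$

### B. Shadow Trajectory

Alongside $\mathbf x'_s$ we construct a *shadow* $\mathbf x_s$, starting at the same point, and weights $\lambda_s$. The construction takes a deterministic *schedule* $\bar a_s\ge0$. For $s\le N$ it has three steps.

**Step 1: Select a line.** Write

$$\phi_s(\mathbf x_{s-1})-\phi'_s(\mathbf x'_{s-1})=u_s\mathbf e_s,\qquad u_s\ge0,\quad\|\mathbf e_s\|=1,$$

using a fixed unit vector if $u_s=0$. Put $a_s=\min\{\bar a_s,u_s\}$, $\zeta_s=\langle\mathbf z_s,\mathbf e_s\rangle$ and $\mathbf o_s=\mathbf x'_s-\zeta_s\mathbf e_s$. Given the past and $\mathbf o_s$, the variable $\zeta_s$ is standard normal.

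By convexity, $I_s=\{r:\mathbf o_s+r\mathbf e_s\in\mathcal C_s\}$ is an interval. Let $k_s(v)=-\log\mathcal N_v(I_s)$, and let $F_v$ be the distribution function of $\mathcal N_v$ conditioned on $I_s$. If $I_s$ has empty interior, Step 2 almost surely does not occur.

**Step 2: Silent round.** If $\zeta_s\in I_s$, set

$$\mathbf x_s=\mathbf o_s+F_{u_s}^{-1}\big(F_{a_s}(\zeta_s)\big)\mathbf e_s,\qquad\log\lambda_s=a_s\zeta_s-\tfrac12a_s^2+k_s(a_s)-k_s(u_s).\tag{3}$$

**Step 3: Final round.** Otherwise $s=N$, and we set

$$\mathbf x_s=\mathbf x'_s,\qquad\log\lambda_s=u_s\zeta_s-\tfrac12u_s^2.\tag{4}$$

### C. Change of Measure

Weight the conditional law of $\zeta_s$ by $\lambda_s$. Outside $I_s$ it becomes $\mathcal N_{u_s}$. On $I_s$ it becomes $\mathcal N_{u_s}(I_s)\,\mathcal N_{a_s}(\cdot\mid I_s)$, which the quantile map in (3) carries to the restriction of $\mathcal N_{u_s}$ to $I_s$.

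Hence $\lambda_s$ has conditional mean one, and under this weight $\mathbf x_s\sim\mathcal N(\phi_s(\mathbf x_{s-1}),\mathbf I)$. The weighted shadow is the chain of the first dataset. It exits at the same time and place as $\mathbf x'_s$. With $\Lambda=\prod_{s\le N}\lambda_s$, every schedule therefore satisfies

$$\mathbb E\big[\Lambda\,\mathbf 1\{(N,\mathbf x'_N)\in E\}\big]=P_{\rm e}(E)\quad\text{for all }E.\tag{5}$$

By Jensen's inequality, any nonnegative weight satisfying (5) gives

$$(\alpha-1)D_\alpha(P_{\rm e}\|Q_{\rm e})\le\log\mathbb E\Lambda^\alpha\le\mathbb E\Lambda^\alpha-1.\tag{6}$$

## IV. Privacy Analysis

After listing the assumptions, we show that the shadow stays close to the real trajectory. We then state the privacy bounds and compare three ways of communicating.

### A. Assumptions for Privacy Analysis

**Assumption 1 (Mixing Weights).** $\mathbf W$ is symmetric and nonnegative, and its rows sum to one.

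**Assumption 2 (Sensitivity).** The gradient maps of adjacent datasets satisfy

$$\|g_{i,t}(\mathbf x)-g'_{i,t}(\mathbf x')\|\le L\|\mathbf x-\mathbf x'\|+S\quad\text{for all }t,\mathbf x,\mathbf x'.$$

**Assumption 3 (Stepsize).** $\rho\triangleq W_{ii}+\eta L<1$.

Assumption 2 holds with $S=2G/m$ for an average of $m$ per-record gradients, each $L$-Lipschitz and clipped to norm $G$, when one record is replaced. It holds with $L=0$ and $S=2G$ for arbitrary clipped gradients when the whole dataset is replaced. Assumption 3 holds for every stepsize admitted in [1, Theorem 1], because $1-W_{ii}$ is at least half the spectral gap when $n\ge2$.

### B. Offset Dynamics

Define

$$\mu\triangleq\frac{S}{(1-\rho)\sigma}.$$

By (1), $\|\phi_s(\mathbf x)-\phi'_s(\mathbf x')\|\le\rho\|\mathbf x-\mathbf x'\|+(1-\rho)\mu$. Lemma 1(a) in Appendix E gives $\|\mathbf x_s-\mathbf x'_s\|\le u_s-a_s$. Consequently,

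$$u_1\le(1-\rho)\mu,\qquad u_{s+1}\le\rho\,(u_s-\bar a_s)_++(1-\rho)\mu.\tag{7}$$

Thus $u_s\le\mu$, however long the silence lasts. Mixing with public caches makes the node forget old gradients.

### C. Privacy Results

Let $\mathcal R_\alpha$ be the supremum of $D_\alpha(P\|Q)$ over dimensions, thresholds, adversaries, and gradient maps satisfying Assumption 2. The next three results are proved in Appendices A, B and C.

**Theorem 1.** *Under Assumptions 1–3, if $\alpha\mu\sqrt{\log(eT/M)}\le c$, then*

$$\mathcal R_\alpha\le C\alpha\mu^2M\log(eT/M).$$

*For $0<\varepsilon\le1$ and $0<\delta\le1/e$, the protocol is $(\varepsilon,\delta)$-differentially private whenever*

$$\sigma\ge\frac{CS}{(1-\rho)\varepsilon}\sqrt{\Big(M+\log\frac1\delta\Big)\log\frac{eT}M\,\log\frac1\delta}.\tag{8}$$

**Theorem 2.** *Under Assumptions 1–3, fix $\rho\in[0,1)$ and let $T/M\to\infty$.*

*(a) If $\alpha(S/\sigma)\sqrt{\log(T/M)}\to0$, then*

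$$\mathcal R_\alpha=(1+o(1))\,\frac{\alpha S^2}{2\sigma^2}\cdot2\,\frac{1+\rho}{1-\rho}\,M\log\frac TM.\tag{9}$$

*(b) If $(S/\sigma)^2M\log(T/M)\to\infty$, there are a constant threshold and two adjacent datasets that an adversary distinguishes with error probability tending to zero.*

The condition in (a) says that a single broadcast leaks little. It includes the usual regime in which $\alpha$ and the total loss are fixed while $M\to\infty$. Part (b) shows that the dependence of (8) on $M$ and $T$ is necessary.

The attack uses neighbors that echo a rescaled copy of each broadcast. For $M=1$, passive observation suffices. The upper bounds use only convexity of the silent region, so they hold for triggers based on any norm.

**Corollary 1.** *Suppose each round averages the gradients of a fresh, secret, uniformly random subset of $B$ out of $m$ records, and adjacent datasets differ in one record. Let each per-record gradient be $L$-Lipschitz and bounded by $G$. Under Assumptions 1 and 3, the protocol is $(\varepsilon,\delta)$-differentially private if $\sigma\ge C(G/B)\sqrt{\log(T/\delta)}$ and (8) holds with $S=G/m$, for a sufficiently large universal $C$.*

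### D. Triggering Rule Discussion

**Case A (clock).** Let the node broadcast every $K$ rounds, with $T=KM$. The calculation for contractive iterations with fixed release times [10], [12] gives the loss

$$\frac{\alpha S^2}{2\sigma^2}\cdot\frac{1+\rho}{1-\rho}\cdot\frac{1-\rho^K}{1+\rho^K}\,M .$$

For $K=1$ this is the full-communication loss $\alpha S^2T/(2\sigma^2)$.

**Case B (trigger with the update of [1]).** Comparing (9) with Case A, data-dependent timing costs a factor $(2+o(1))\log(T/M)$. Charging one Gaussian release per broadcast therefore understates the worst-case loss by an unbounded factor. Charging every round overstates it by a factor of order $(T/M)/\log(T/M)$.

**Case C (trigger with an average-preserving update).** SPARQ-SGD [13] uses a gossip correction proportional to $\sum_jW_{ij}(\hat{\mathbf x}_j-\hat{\mathbf x}_i)$. While all snapshots agree, this correction vanishes and the node forgets nothing.

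Take $d=1$, silent neighbors, gradients $0$ and $S$ for the two datasets, and $\tau_t=\eta ST/2$. Until its first broadcast, the model is a Gaussian random walk. With gradient $0$, the maximal inequality bounds the probability of speaking by $2e^{-S^2T/(8\sigma^2)}$. With gradient $S$, the probability of remaining silent is at most $e^{-S^2T/(8\sigma^2)}$. A guarantee valid for all thresholds thus requires $\sigma=\Omega(S\sqrt T)$, even for $M=1$.

## V. Broadcast Count and Accuracy

The privacy bound is useful when a small budget suffices for learning. We show that it does, even if the objectives change over time.

Let $g_{i,t}=\nabla f_{i,t}$, where $f_{i,t}\ge0$ is $L$-smooth, and put $f_t=\frac1n\sum_if_{i,t}$. Assume $\frac1n\sum_i\|\nabla f_{i,t}-\nabla f_t\|^2\le\beta^2$ everywhere. Let $\Delta$ be a public bound with

$$\Delta\ge f_1(\mathbf x_0)+\frac1n\sum_i\sum_{t<T}\sup_{\mathbf x}|f_{i,t+1}(\mathbf x)-f_{i,t}(\mathbf x)|.$$

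Let $\gamma$ be the second smallest eigenvalue of $\mathbf I-\mathbf W$. Let $\chi$ be the smallest eigenvalue of the signless Laplacian $\mathbf I+\mathbf W-2\operatorname{diag}(\mathbf W)$, whose quadratic form is $\sum_{i<j}W_{ij}(v_i+v_j)^2$. Both are positive when the graph of positive off-diagonal weights is connected and non-bipartite. Also, $\chi\le1-W_{ii}$ for every $i$.

**Theorem 3.** *Under Assumption 1, let $\gamma,\chi>0$ and $\eta L\le\min\{\chi/12,\gamma/2\}$. Put $R=\sqrt d+\sqrt{2\log(nT/\delta)}$. Use a positive constant threshold $\tau\ge8\eta\sigma R/\chi$ and a budget*

$$M>M_0\triangleq\frac{4n\eta\Delta}{\chi\tau^2}.$$

*If all nodes follow the protocol, then with probability at least $1-\delta$ the network makes at most $M_0$ broadcasts in total, and in every round without a broadcast the average model $\bar{\mathbf x}_t$ satisfies*

$$\|\nabla f_t(\bar{\mathbf x}_t)\|\le\frac{5\tau}\eta+\frac{2\eta L\beta}\gamma .$$

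The proof is in Appendix D. The order $\tau/\eta$ is necessary for a fixed network: without noise, a common constant gradient of norm below $(1-\max_iW_{ii})\tau/\eta$ never causes a broadcast. (Theorem 1 of [1] displays $\tau^2/\eta$ for the squared gradient, but the last inequality of its proof gives $\tau^2/\eta^2$.)

To combine Theorems 1 and 3, fix the network and take $\tau=8\eta\sigma R/\chi$ and $M=\lfloor M_0\rfloor+1$, with $T\ge M$. Then $M_0=n\chi\Delta/(16\eta\sigma^2R^2)$. Condition (8) holds when $\sigma^2R^2$ equals $(S/\varepsilon)\sqrt{d\Delta/\eta}+S^2d/\varepsilon^2$ times a suitable polylogarithm of $T/\delta$. The run is then $(\varepsilon,\delta)$-differentially private, and with probability at least $1-\delta$,

$$\|\nabla f_t(\bar{\mathbf x}_t)\|^2=\tilde{\mathcal O}\Big(\frac S\varepsilon\sqrt{\frac{d\Delta}\eta}+\frac{S^2d}{\varepsilon^2}+\eta^2L^2\beta^2\Big)$$

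in all but $\mathcal O\big((\varepsilon/S)\sqrt{\Delta/(\eta d)}\big)$ rounds. The horizon enters only through logarithms, whereas ordinary composition would require $\sigma^2$ proportional to $T$.

## VI. Conclusions

We determined the worst-case privacy loss of event-triggered gossip, including its leading constant. Mixing a current model with public caches erases old gradients, and this confines the cost of silence to a logarithmic factor per broadcast. Our finite-horizon bound carries a factor $(1-\rho)^{-2}$, while the asymptotic constant has order $(1-\rho)^{-1}$. We have not determined the loss when $\rho$ tends to one jointly with the other parameters.

## Appendix A: Proof of Theorem 1

Use the zero schedule. Put $\ell=\log(eH)$ and assume that $\alpha\mu\sqrt\ell$ is below a small universal constant.

**Step 1: Silent rounds.** Let $\Xi=\sum_{s<N}k_s(0)$. Given the past and $\mathbf o_s$, round $s$ is silent with probability $e^{-k_s(0)}$. Hence

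$$\mathbf 1\{N>t\}\exp\Big(\sum_{s\le t}k_s(0)\Big)$$

is a nonnegative supermartingale starting at one. Its maximal inequality gives $\mathbb P(\Xi\ge r)\le e^{-r}$. Summing Lemma 1(b) over at most $H$ rounds,

$$\sum_{s<N}|\log\lambda_s|\le6\mu\sqrt\ell\,(\Xi+1),\qquad\sum_{s<N}(\log\lambda_s)^2\le4\mu^2(\Xi+1).\tag{10}$$

**Step 2: Final round.** A union bound gives $\mathbb P(|\zeta_N|\ge r)\le2He^{-r^2/2}$. Together with (4) and (10), this yields

$$\sum_{s\le N}|\log\lambda_s|=\mathcal O_\psi(\mu\sqrt\ell).\tag{11}$$

**Step 3: One episode.** Define $h(x)=e^{\alpha x}-1-\alpha(e^x-1)$. Since $h(0)=0$ and $h'(x)=\alpha(e^{\alpha x}-e^x)$, the mean value theorem gives

$$h(x)=\tfrac12\alpha(\alpha-1)x^2e^{\vartheta}\quad\text{for some }|\vartheta|\le\alpha|x|.\tag{12}$$

Using $\mathbb E\Lambda=1$, (11) and (12),

$$\mathbb E\Lambda^\alpha-1=\mathbb Eh(\log\Lambda)\le C\alpha(\alpha-1)\mu^2\ell .$$

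By (6), $D_\alpha(P_{\rm e}\|Q_{\rm e})\le C\alpha\mu^2\ell$.

**Step 4: Composition.** Take $H=\lceil T/M\rceil$, so that $\ell\le2\log(eT/M)$. Then (2) proves the first claim. For the second, take $\alpha=1+2\log(1/\delta)/\varepsilon$. Condition (8) ensures both the hypothesis of the first claim and $\mathcal R_\alpha\le\varepsilon/2$. The conversion in Section II-B completes the proof. ∎

## Appendix B: Proof of Theorem 2

Fix an integer $K\ge1$ and put $v_K=\sum_{j=0}^{K-1}\rho^{2j}$, with $0^0=1$. Implied constants may depend on $K$. Steps 1–4 prove the upper bound, and Steps 5–7 give the attack.

**Step 1: A schedule for each exit time.** For $t\le H$, set

$$\bar a_s^{(t)}=\mu\rho^{t-s}/v_K\quad\text{for }t-K<s\le t,$$

and zero otherwise. A superscript $(t)$ marks the resulting shadow and weights. Symbols without it refer to the zero schedule. Note that $\sum_s(\bar a_s^{(t)})^2\le\mu^2/v_K$.

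For $t-K<s\le t$, define $\bar u_s=\mu-\sum_{t-K<r<s}\rho^{s-r}\bar a_r^{(t)}$. Then

$$\bar u_s-\bar a_s^{(t)}=\mu\Big(1-\rho^{t-s}\frac{v_{s-t+K}}{v_K}\Big)\ge0,$$

with equality at $s=t$. Moreover, $\bar u_{s+1}=\rho(\bar u_s-\bar a_s^{(t)})+(1-\rho)\mu$. Induction with (7), starting at $s=\max\{1,t-K+1\}$, gives $u_s^{(t)}\le\bar u_s$. Therefore $a_t^{(t)}=u_t^{(t)}$ on $\{N=t\}$.

The pair $(N,\mathbf x'_N)$ does not depend on the schedule. Applying (5) separately on each event $\{N=t\}$ shows that $\hat\Lambda\triangleq\Lambda^{(N)}$ also satisfies (5), and hence (6). Write

$$\log\Lambda=A+J,\qquad\log\hat\Lambda=A+\hat J,\qquad A=\sum_{s\le N-K}\log\lambda_s .$$

Thus $J$ and $\hat J$ collect the last $K$ rounds, before which the two constructions coincide.

**Step 2: Size of $\hat J$.** The sum $V_t=\sum_{s\le\min\{t,N\}}a_s^{(t)}\zeta_s^{(t)}$ has predictable coefficients, so it is sub-Gaussian with variance proxy $\mu^2/v_K$. A union bound over $t$ gives

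$$\mathbb P\big(|V_N|\ge r\mu/\sqrt{v_K}\big)\le2He^{-r^2/2},\qquad\mathbb EV_N^2\le\frac{\mu^2}{v_K}\big(2\log(2H)+2\big).$$

Let $k_*=\max_{N-K<s<N}k_s^{(N)}(0)$, with an empty maximum equal to zero. By (3), (4), Step 1 and Lemma 1(b),

$$|\hat J-V_N|\le\mu^2+2K\mu\sqrt{k_*+1}.$$

If $k_s^{(t)}(0)\ge r\ge1$, the conditional probability of staying silent in round $s$ is at most $2e^{-r}$ times that of exiting. Hence

$$\mathbb P\big(N>s,\ k_s^{(t)}(0)\ge r\big)\le2e^{-r}\,\mathbb P(N=s).$$

Summing over pairs with $t-K<s<t$ gives $\mathbb P(k_*\ge r)\le2Ke^{-r}$. Therefore $\hat J-V_N=\mathcal O_\psi(\mu)$, and

$$\hat J=\mathcal O_\psi(\mu\sqrt\ell),\qquad\mathbb E\hat J^2\le2\mu^2\ell/v_K+\mathcal O(\mu^2\sqrt\ell).\tag{13}$$

**Step 3: Cancellation of first-order terms.** Fix $t$, and condition on the history through $t_0=(t-K)_+$, with $N>t_0$. By Section III-C, $e^J\mathbf 1\{N=t\}$ and $e^{\hat J}\mathbf 1\{N=t\}$ have the same conditional mean. Both equal the probability that the first dataset's chain, started from $\mathbf x_{t_0}$ at time $t_0$, first exits at $t$. Summing over $t$ gives

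$$\mathbb E\big[e^{\alpha A}(e^{\hat J}-e^J)\big]=0 .$$

Put $\Lambda_s=\prod_{r\le s}\lambda_r$. Each $\lambda_s$ has conditional mean one, so telescoping gives $\mathbb E\Lambda^\alpha-1=\mathbb E\sum_{s\le N}\Lambda_{s-1}^\alpha h(\log\lambda_s)$. Combining the two identities,

$$\mathbb E\hat\Lambda^\alpha-1=\mathbb E\Big[\sum_{s\le N}\Lambda_{s-1}^\alpha h(\log\lambda_s)+e^{\alpha A}\big(h(\hat J)-h(J)\big)\Big].\tag{14}$$

All terms are integrable by (11) and (13), once $\alpha\mu\sqrt\ell$ is small.

**Step 4: Upper bound.** Let $Y=|\hat J|+\sum_{s\le N}|\log\lambda_s|=\mathcal O_\psi(\mu\sqrt\ell)$. Applying (12) to each term of (14),

$$\frac{2(\mathbb E\hat\Lambda^\alpha-1)}{\alpha(\alpha-1)}\le\mathbb E\hat J^2+\mathbb E\Big[\sum_{s\le N}(\log\lambda_s)^2-J^2\Big]+3\,\mathbb E\big[Y^2(e^{\alpha Y}-1)\big].$$

The last term is $\mathcal O(\alpha\mu^3\ell^{3/2})$. For the middle term, (10) gives $(J-\log\lambda_N)^2\le4K\mu^2(\Xi+1)$, and

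$$\sum_{s\le N}(\log\lambda_s)^2-J^2\le4\mu^2(\Xi+1)+2|J-\log\lambda_N|\,|\log\lambda_N| .$$

By Cauchy–Schwarz, its expectation is $\mathcal O(\mu^2\sqrt\ell)$.

Take $H=\lceil(T/M)\log(T/M)\rceil$. Then $\ell\sim\log(T/M)$, $\alpha\mu\sqrt\ell\to0$ and $M+T/H\sim M$. Equations (2), (6) and (13) yield

$$\mathcal R_\alpha\le(1+o(1))\,\frac{\alpha\mu^2}{v_K}\,M\log\frac TM .$$

This holds for every fixed $K$. Since $v_K\to(1-\rho^2)^{-1}$, the upper bound in (9) follows.

**Step 5: The instance.** Take $d=1$, $x_0=0$ and, in the original units, gradient maps $-Lx\mp S/2$. The adversary makes the neighbor term in (1) equal to $(1-\rho)\hat x_{i,t-1}$, which is possible because $W_{ii}<1$. Set $\tau_t=\eta\sigma\sqrt{v_K}\,\theta$ when $K$ divides $t$, and $\tau_t=\infty$ otherwise.

Sample the deviation from the snapshot every $K$ rounds and divide it by $\eta\sigma\sqrt{v_K}$. It obeys

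$$\xi_j=r\xi_{j-1}\pm\frac\nu2+z_j,\qquad r=\rho^K,\qquad\nu^2=\frac{S^2}{\sigma^2}\cdot\frac{(1+\rho)(1-r)}{(1-\rho)(1+r)},$$

with independent standard normal $z_j$. A broadcast occurs when $|\xi_j|\ge\theta$, after which the chain restarts at zero.

**Step 6: Each broadcast reveals a biased sign.** Under the plus sign, let $p_j$ be the density of $\xi_j$ on the event of no earlier exit. Put $q_j(y)=e^{-\nu y/2}p_j(y)$. We claim that $q_j(y)\ge q_j(-y)$ for $y\ge0$.

The function $q_1$ is even. With $w(x)=q_j(x)e^{\nu(1-r)x/2}$, we have $q_{j+1}(y)=e^{-\nu^2/8}\int_{-\theta}^\theta w(x)\varphi(y-rx)\,dx$. Hence

$$q_{j+1}(y)-q_{j+1}(-y)=e^{-\nu^2/8}\int_0^\theta\big[w(x)-w(-x)\big]\big[\varphi(y-rx)-\varphi(y+rx)\big]dx\ge0,$$

which proves the claim by induction.

Given the waiting times, the signs of successive exits are therefore independent, each with log-odds at least $\nu\theta$ in favor of plus. The other dataset gives the mirror image, with the same law of waiting times.

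**Step 7: Lower bound.** Choose $\theta$ with $1-\Phi(\theta)=(M/T)\log(T/M)$, so that $\theta^2\sim2\log(T/M)$. Each test fires with conditional probability at least $1-\Phi(\theta)$. By Markov's inequality, all $M$ broadcasts occur by round $T$ with probability $1-o(1)$.

For a sign with log-odds $x\ge0$ under $P$ and $-x$ under $Q$,

$$\log\sum P^\alpha Q^{1-\alpha}=\log\frac{\cosh((\alpha-\frac12)x)}{\cosh(x/2)}=\int_{x/2}^{(\alpha-1/2)x}\tanh y\,dy .$$

This increases with $x$ and is at least $\frac12\alpha(\alpha-1)x^2(1-\alpha^2x^2/3)$. Retain only the waiting times and signs, and apply Jensen's inequality to the number of broadcasts. Under the hypothesis of (a), $\alpha\nu\theta\to0$, so

$$\mathcal R_\alpha\ge(1-o(1))\,\tfrac12\alpha\nu^2\theta^2M .$$

Since $K$ is arbitrary, this completes (a).

For (b), take $K=1$, so that the threshold is constant and $\nu=S/\sigma$. By Chernoff's bound, a majority vote on the signs errs with probability at most $\cosh(\nu\theta/2)^{-M}+o(1)$. This tends to zero when $M\nu^2\theta^2\to\infty$. ∎

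## Appendix C: Proof of Corollary 1

**Step 1: Isolate the differing record.** The case $B=m$ follows from Theorem 1. Otherwise, draw $B$ of the $m-1$ common records, and with probability $q=B/m$ swap a random one for the differing record. This produces a uniform batch. Its gradient is $g^0(\mathbf x)+b\,\mathbf v(\mathbf x)$, where $b\sim\mathrm{Bernoulli}(q)$, the map $g^0$ is $L$-Lipschitz and common to both datasets, and $\|\mathbf v\|\le2G/B$.

**Step 2: Absorb the sampling into half of the noise.** Write $\sigma\mathbf z=\sigma'(\mathbf z^1+\mathbf z^2)$, with $\sigma'=\sigma/\sqrt2$ and independent standard Gaussians. At the current model, write $\mathbf v=\sigma'u\,\mathbf e$ with $u\ge0$ and $\|\mathbf e\|=1$, and put $\zeta=\langle\mathbf z^1,\mathbf e\rangle$.

By the quantile transform, $b\mathbf v+\sigma'\mathbf z^1$ has the law of $\sigma'(\mathbf z^1+a\mathbf e)$, where $a\in[0,u]$ solves

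$$\Phi(\zeta+a)-\Phi(\zeta)=q\big[\Phi(\zeta+a)-\Phi(\zeta+a-u)\big].$$

Comparing the values of $\varphi$ on $[\zeta+a-u,\zeta+a]$ gives $a\le qu\,e^{u(|\zeta|+u)}$. The additional condition on $\sigma$ ensures $a\le3qu$ whenever $|\zeta|\le\sqrt{2\log(8T/\delta)}$. Replacing $a$ by $\min\{a,3qu\}$ in every round thus changes each transcript law by at most $\delta/8$ in total variation.

**Step 3: Apply Theorem 1.** Condition on the common batches, the swap candidates and all $\mathbf z^1$. The modified gradient maps satisfy Assumption 2 with $S=12G/m$, and noise $\sigma'\mathbf z^2$ remains. Theorem 1 gives $(\varepsilon,\delta/2)$-privacy. Undoing the truncation adds at most $(1+e^\varepsilon)\delta/8<\delta/2$. ∎

## Appendix D: Proof of Theorem 3

We analyze the run without the cap. The bound $M_0<M$ then shows that the cap never acts. Gaussian concentration gives $\|\mathbf z_{i,t}\|\le R$ for all $i,t$ with probability at least $1-\delta$, and we work on this event.

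**Step 1: A potential for the snapshots.** For $\mathbf Y=[\mathbf y_1\cdots\mathbf y_n]$, let

$$\Psi_t(\mathbf Y)=\eta\sum_if_{i,t}(\mathbf y_i)+\tfrac12\langle\mathbf Y,\mathbf Y(\mathbf I-\mathbf W)\rangle\ge0 .$$

This is the usual potential of decentralized gradient descent [15]. We evaluate it at the snapshot matrix $\hat{\mathbf X}_t$.

Put $\mathbf d_i=\mathbf x_{i,t}-\hat{\mathbf x}_{i,t-1}$. The trigger ensures $\|\mathbf x_{i,t-1}-\hat{\mathbf x}_{i,t-1}\|\le\tau$, so (1) gives

$$\|\nabla_i\Psi_t(\hat{\mathbf X}_{t-1})+\mathbf d_i\|\le(W_{ii}+\eta L+\chi/8)\,\tau.\tag{15}$$

**Step 2: Broadcasts decrease the potential.** Let $\mathbf U=\hat{\mathbf X}_t-\hat{\mathbf X}_{t-1}$. Each column $\mathbf u_i$ is either zero, or equals $\mathbf d_i$ and has norm at least $\tau$. By (15),

$$\langle\nabla_i\Psi_t(\hat{\mathbf X}_{t-1}),\mathbf u_i\rangle\le-(1-W_{ii}-\eta L-\chi/8)\|\mathbf u_i\|^2 .$$

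Smoothness now gives

$$\begin{aligned}\Psi_t(\hat{\mathbf X}_t)-\Psi_t(\hat{\mathbf X}_{t-1})&\le-\tfrac12\big\langle\mathbf U,\mathbf U(\mathbf I+\mathbf W-2\operatorname{diag}\mathbf W)\big\rangle+\big(\tfrac32\eta L+\tfrac\chi8\big)\|\mathbf U\|_F^2\\&\le-\tfrac\chi4\|\mathbf U\|_F^2 .\end{aligned}$$

The initial potential and all increases caused by changing objectives total at most $n\eta\Delta$. Each broadcast removes at least $\chi\tau^2/4$, so there are at most $M_0$ of them.

**Step 3: Silence implies accuracy.** In a silent round, (15) and $\chi\le1-W_{ii}$ give $\|\nabla_i\Psi_t(\hat{\mathbf X}_{t-1})\|\le2\tau$ for all $i$. Averaging over $i$ cancels the mixing term:

$$\Big\|\frac1n\sum_i\nabla f_{i,t}(\hat{\mathbf x}_{i,t-1})\Big\|\le\frac{2\tau}\eta .$$

Let $\omega$ be the root-mean-square distance of the snapshots from their mean. Subtracting the column mean from $\nabla\Psi_t$ gives $\gamma\omega\le2\tau+\eta(\beta+L\omega)$, and hence $\omega\le2(2\tau+\eta\beta)/\gamma$. Since $\bar{\mathbf x}_t$ is within $\tau$ of the mean snapshot,

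$$\|\nabla f_t(\bar{\mathbf x}_t)\|\le\frac{2\tau}\eta+L\omega+L\tau\le\frac{5\tau}\eta+\frac{2\eta L\beta}\gamma .\qquad∎$$

## Appendix E: Gaussian Laws on an Interval

Part (a) below is a one-dimensional case of known transport bounds for log-concave measures [16]. We include a direct proof.

**Lemma 1.** *Let $I$ be an interval with nonempty interior, $k(v)=-\log\mathcal N_v(I)$, and $F_v$ the distribution function of $\mathcal N_v(\cdot\mid I)$.*

*(a) If $a\le u$, then $F_a^{-1}\le F_u^{-1}\le F_a^{-1}+u-a$.*

*(b) Let $H\ge1$, $\ell=\log(eH)$, $\mu\sqrt\ell\le1/5$ and $\kappa=k(0)+1/H$. For $a,u\in[0,\mu]$,*

$$|k(u)-k(a)|\le\mu\min\{2\sqrt\kappa,\ 6\kappa\sqrt\ell\}.$$

*Proof.* (a) Consider the laws $\mathcal N_a(\cdot\mid I)$, $\mathcal N_u(\cdot\mid I)$ and $\mathcal N_u(\cdot\mid I+u-a)$. Each has a nondecreasing likelihood ratio with respect to the previous one, allowing the values $0$ and $\infty$. They therefore increase in stochastic order. The third is the first translated by $u-a$, which proves the claim.

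(b) Let $Z$ be standard normal and $E$ an event of probability $p>0$. Jensen's inequality gives $e^{y\mathbb E[Z\mid E]}\le e^{y^2/2}/p$ for every real $y$. Hence

$$|\mathbb E[Z\mid E]|\le\sqrt{2\log(1/p)} .$$

Since $k'(v)=-\mathbb E[Z\mid Z+v\in I]$, we obtain $|k'|\le\sqrt{2k}$.

If $k\le1/2$, apply the same inequality to the complementary event, whose probability is $p=1-e^{-k}\le k$. This gives $|k'|\le2p\sqrt{2\log(1/p)}$. The function $p\sqrt{\log(e/p)}$ increases on $(0,1]$, so

$$|k'|\le3\sqrt\ell\,(k+1/H).$$

This bound also holds for $k>1/2$, because then $\sqrt{2k}\le2k$.

Grönwall's inequality yields $k(v)+1/H\le e^{3/5}\kappa\le2\kappa$ on $[0,\mu]$. Substituting this into both derivative bounds and integrating proves (b). ∎
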